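\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\tho}{\theta^\circ}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\sd}{\triangle}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global and Computable Oracle Estimation\\ with the Nonlinear Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the penalty coefficients of a Lasso jointly with the model parameters reduces bias and lets a hyperprior express structured sparsity. However, the oracle theorem for this procedure only asserts that a good local minimum exists, in fixed dimension and under an independent hyperprior. In this article, we prove the oracle property for global minimizers and for the output of the joint proximal iteration, in high dimension and under dependent hyperpriors. We then show how much dependence can gain. For every family of supports, we construct a hyperprior whose global minimizer has the oracle property at the minimax signal strength for that family, up to a constant. Logarithmically many gradient steps and searches over the family find its support, for nonlinear likelihoods with any bounded restricted condition number. For connected supports of size $R$ in a bounded degree graph on $P$ variables, this gives a polynomial time oracle estimator from $N$ observations at the optimal signal strength $\sqrt{(\log R+R^{-1}\log P)/N}$.
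\end{abstract}

\section{Introduction}

The Adaptive Lasso \citep{zou} reduces the bias of the $\ell_1$ penalty by giving each parameter its own weight. \citet{wycoff} learn these weights by \textit{Maximum a Posteriori} (MAP) inference. Given the negative log-likelihood $\cL$ of $N$ observations and a hyperprior density $p_\lambda=e^{-\rho}$, they apply a proximal gradient method to
\begin{equation}\label{eq:prob}
\min_{\beta\in\mathbb R^P,\ \lambda\in(0,\infty)^P}\ \cL(\beta)+\sum_{p=1}^P\big[\tau\lambda_p|\beta_p|-\log\lambda_p\big]+\rho(\lambda).
\end{equation}
Their main statistical theorem takes $P$ fixed, $\tau$ proportional to $N$, and independent $\lambda_p$ whose density is decreasing with two bounded logarithmic derivatives. It states that some local minimum has the oracle property of \citet{fanli}.

This leaves three questions. The cost has many local minima, so is the good one global? Does an algorithm find it? And what happens under dependent hyperpriors, which are the means of encoding structure? Our contributions are the following.
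\begin{enumerate}
\item We prove the oracle property for global minimizers under dependent, coordinatewise nonincreasing hyperpriors, with no derivative bounds. This contains the theorem of \citet{wycoff} (Theorems \ref{thm:global} and \ref{thm:fixed}).
\item We show that their proximal iteration, started at zero, reaches an oracle estimator at a linear rate, even when $P\gg N$ (Theorems \ref{thm:iter} and \ref{thm:high}).
\item For an arbitrary sparsity structure, we give a hyperprior and an algorithm which attain the oracle property under a signal condition adapted to that structure (Theorem \ref{thm:main}). The resulting minimum signal strength is minimax for every family of supports (Theorem \ref{thm:minimax}).
\item We obtain polynomial time versions for sparse groups and for connected subgraphs (Theorem \ref{thm:graph}). Both can succeed below the usual level $\sqrt{\log P/N}$.
\end{enumerate}

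Section \ref{sec:bg} reviews earlier work. Section \ref{sec:opt} gives deterministic results on Problem \ref{eq:prob}, and Section \ref{sec:stat} draws their statistical consequences. Section \ref{sec:struct} treats structure, and Section \ref{sec:disc} concludes. Proofs are outlined in the text and given in full in the appendices.

\section{Preliminaries and Background}\label{sec:bg}

\subsection{Oracle Results for Separable Penalties}

Independent Gamma hyperpriors lead to a logarithmic penalty. \citet{lee} compute MAP estimates in such hierarchies, and \citet{armagan} prove an oracle property in fixed dimension. For least squares, \citet{zhangzhang} study global minimizers under concave penalties, and \citet{ghosh} recently gave high-dimensional conditions for global support recovery with the logarithmic penalty. Computable oracle estimators for folded concave penalties are due to \citet{fxz}, \citet{wlz} and \citet{loh}. These works penalize coordinates separately, and the benchmark signal strength for such methods is $\sqrt{\log P/N}$. Our analysis of the proximal iteration borrows the hard thresholding descent argument of \citet{blumensath} and the decreasing thresholds of \citet{ndaoud}.

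\subsection{Structured Sparsity}

Structured thresholding and greedy methods have good $\ell_2$ error \citep{baraniuk,huang,hegde,jrd}. We use their grow-and-prune design, the Steiner tree approach of \citet{hegde}, and the idea of enlarging the support to handle poor conditioning \citep{jtk}. An $\ell_2$ bound alone, however, yields exact selection only if each coefficient exceeds the total error.

Two works on exact recovery are closest to ours. \citet{krish} shows that a local count of hypotheses determines the minimax rate for identifying one of finitely many Gaussian means. Our complexity measure is a version of his. That work has no unknown magnitudes or correlated design, and it sets computation aside. \citet{liu} prove the oracle property for the sparse group linear model by showing that an iteration converges to the oracle estimator, a strategy we also follow. We treat arbitrary structures and nonlinear likelihoods, and we weaken their signal conditions.

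\subsection{Notation}

Let $\tb$ be the true parameter, with support $S$ of size $R\ge1$. We rescale by
\[
\theta=\sqrt N\beta,\qquad f(\theta)=\cL(\theta/\sqrt N),\qquad t=\tau/\sqrt N,\qquad \mu=\log t,
\]
and take $f$ twice continuously differentiable. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere, $v_{\min}=\min_{p\in S}|v_p|$, and $\|\cdot\|$ is the Euclidean or operator norm. The parameter set $\Theta$ is $\mathbb R^P$ or a closed ball whose center is supported on $S$.

Fix $0<\alpha\le L$. We call $f$ \emph{regular on} an index set $U$ if the spectrum of $\nabla^2_{UU}f(\theta)$ lies in $[\alpha,L]$ for all $\theta\in\Theta$ supported on $U$. The ratio $L/\alpha$ is arbitrary.

The oracle estimator $\tho$ minimizes $f$ over the vectors of $\Theta$ supported on $S$. Put
\[
\xi=\nabla f(\tho),\qquad b^2=\sum_{p\in S}(\tho_p)^{-2}.
\]
An estimator $\hat\theta$ has the \emph{oracle property} if $\mathbb P(\sgn\hat\theta=\sgn\tth)\to1$ and $\|\hat\theta-\tho\|\to0$ in probability. It then shares the limit law of the maximum likelihood estimator that is told $S$.

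\section{Joint Optimization with Dependent Hyperpriors}\label{sec:opt}

This section is deterministic. We assume $\xi_S=0$ and $\tho_{\min}>0$.

\subsection{The Proximal Iteration}

Fix step sizes $\eta=1/(2L)$ and $s>0$, and start from $\theta^0=0$ and $\lambda^0=\mathbf 1$. The iteration of \citet{wycoff} forms $z=\theta^k-\eta\nabla f(\theta^k)$ and $\ell=\lambda^k-s\nabla\rho(\lambda^k)$, and then sets
\begin{equation}\label{eq:prox}
(\theta_p^{k+1},\lambda_p^{k+1})\in\argmin_{y\in\mathbb R,\ \lambda>0}\ e^{\mu_k}\lambda|y|-\log\lambda+\frac{(y-z_p)^2}{2\eta}+\frac{(\lambda-\ell_p)^2}{2s}.
\end{equation}
Taking $\mu_k=\mu$ keeps $\tau$ fixed, and a decreasing sequence gives warm starts. We use a global minimizer in \eqref{eq:prox}, found by comparing at most three stationary points. With these step sizes the proximal problem is nonconvex, which lets coordinates jump away from zero.

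\begin{lemma}\label{lem:prox}
Let $|\ell_p|\le\Lambda'$. There is $C=C(\eta,s,\Lambda')$ such that for $\mu_k\ge C$ every minimizer $(y,\lambda)$ in \eqref{eq:prox} satisfies one of the following:
\begin{enumerate}
\item $y=0$ and $z_p^2\le2.1\,\eta\mu_k$.
\item $z_p^2\ge y^2\ge1.9\,\eta\mu_k$ and $|y-z_p|\le C/|y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Combine the optimality conditions with two test points; see Appendix \ref{app:opt}.
\end{proof}

For the iteration we assume that $\rho$ is differentiable and that, for a constant $\Lambda\ge1$ and all $p$,
\begin{equation}\tag{H}\label{eq:H}
0\le\partial_p\rho(\lambda)\le\Lambda\ \text{ everywhere},\qquad \lambda_p\,\partial_p\rho(\lambda)\ge1\ \text{ when }\lambda_p\ge\Lambda.
\end{equation}
This covers independent half Cauchy priors. It also covers exponential priors whose rates have any joint distribution on $[1/\Lambda,\Lambda]^P$.

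\begin{theorem}\label{thm:iter}
Assume \eqref{eq:H} and $\Theta=\mathbb R^P$. There are $c\in(0,1)$ and $C$, depending only on $(\alpha,L,s,\Lambda)$, for which the following holds. Suppose
\begin{equation}\label{eq:window}
C(1+\|\xi\|_\infty^2)\le\mu\le(\tho_{\min})^2/C.
\end{equation}
Let $\mu_0\ge\mu$ and $\mu_k=\max\{\mu,(1-c)^k\mu_0\}$, and let $f$ be regular on all sets of size at most $C(R+\|\tho\|^2/\mu_0)$. Then for all $k$,
\[
\|\theta^k-\tho\|^2\le C(1-c)^k\big(\mu_0R+\|\tho\|^2\big)+Cb^2,
\]
and $\sgn\theta^k=\sgn\tho$ whenever the right side is less than one.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:prox}, the iteration nearly descends on $f+\mu_k\|\cdot\|_0$, and a short step implies closeness to $\tho$; see Appendix \ref{app:opt}.
\end{proof}

\subsection{Global Minimizers}

Now suppose only that $p_\lambda$ is \emph{monotone}, meaning nonincreasing in each coordinate. Profiling out $\lambda$ turns Problem \ref{eq:prob} into the minimization of
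\[
F(\theta)=f(\theta)+G(|\theta|),\qquad G(x)=\inf_{\lambda}\Big\{\sum_p[t\lambda_px_p-\log\lambda_p]+\rho(\lambda)\Big\}.
\]

\begin{lemma}\label{lem:G}
The function $G$ is finite, nonnegative, nondecreasing, concave and continuous on $[0,\infty)^P$. Moreover:
\begin{enumerate}
\item If $x$ and $y$ have the same support $T$, then $G(x)-G(y)\le\sum_{p\in T}\log_+(x_p/y_p)$.
\item With $T_u=\{p:x_p>u\}$, we have $G(x)\ge\int_0^1G\big((x\vee1)_{T_u}\big)\,du$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale $\lambda$ for part 1. For part 2, apply concavity to the level set decomposition of \citet{lovasz}. See Appendix \ref{app:opt}.
\end{proof}

The lemma reduces a dependent hyperprior to a cost on supports. Define $\Phi(T)=G(x^T)$, where $x^T$ equals $|\tho|$ on $T\cap S$, one on $T\sm S$, and zero elsewhere.

\begin{theorem}\label{thm:global}
Let $p_\lambda$ be monotone, let $R\le K\le P$, and let $f$ be regular on all sets of size at most $K+R$. Suppose $b\le\min\{\alpha/32,1/2\}$ and, whenever $|T|\le K$,
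\begin{equation}\label{eq:margin}
\Phi(T)-\Phi(S)+\frac{\alpha}{16}\|\tho_{S\sm T}\|^2\ge\frac{\|\xi_T\|^2}{\alpha}+(2L+1)|T\sm S|.
\end{equation}
Then every minimizer $\hat\theta$ of $F$ over $\{\theta\in\Theta:\|\theta\|_0\le K\}$ has $\sgn\hat\theta=\sgn\tho$ and $\|\hat\theta-\tho\|\le16b/\alpha$. Under \eqref{eq:H}, condition \eqref{eq:window} with $C$ large enough implies \eqref{eq:margin}.
\end{theorem}
\begin{proof}
Compare $\hat\theta$ first with $\tho$ and then with $\hat\theta_S$; see Appendix \ref{app:opt}.
\end{proof}

\section{Statistical Properties}\label{sec:stat}

We first keep $P$, $\tb$ and $p_\lambda$ fixed, and use the likelihood conditions of \citet{wycoff}. The data are i.i.d., and the score has mean zero and satisfies the information identity. The information $I(\tb)$ is finite and positive definite. Near $\tb$, the third derivatives of the log density have an integrable envelope.

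\begin{theorem}\label{thm:fixed}
Let $p_\lambda$ be monotone, with a bounded marginal density for every set of coordinates. Let $\tau/\sqrt N\to\infty$ and $\log\tau=o(N)$. For a sufficiently small fixed ball $\mathcal B$ around $\tb$, with probability tending to one, every minimizer $\hat\beta$ of the profiled cost over $\mathcal B$ has $\sgn\hat\beta=\sgn\tb$. These minimizers lie within $O_P(1/N)$ of the oracle estimator, and
\[
\sqrt N(\hat\beta_S-\tb_S)\ \Rightarrow\ \mathcal N\big(0,I_{SS}(\tb)^{-1}\big).
\]
If, for some $c>0$, $\inf_{\beta\notin\mathcal B}\cL(\beta)-\cL(\tb)\ge cN$ with probability tending to one, the same holds for all global minimizers.
\end{theorem}
\begin{proof}
Each false variable costs $\log t+O(1)$, so Theorem \ref{thm:global} applies; see Appendix \ref{app:stat}.
\end{proof}

These minimizers are interior to $\mathcal B$, so we recover the theorem of \citet{wycoff}. The half Gaussian hyperprior, which their assumptions exclude, is covered.

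From now on everything except the stated constants may vary with $N$. A \emph{structure} is a family $\cS$ of index sets containing $S$, together with a metric $d$ on all index sets, such that
\begin{equation}\label{eq:kraft}
d(A,T)\ge|A\sd T|\qquad\text{and}\qquad\sum_{A\in\cS,\,A\ne S}e^{-d(A,S)}\to0.
\end{equation}
With $Z=\nabla f(\tth)$, we use two conditions on the likelihood.
\begin{itemize}
\item[(L1)] For a constant $\sigma$, we have $\mathbb E\,e^{v^\top Z}\le e^{\sigma^2\|v\|^2/2}$ whenever $v$ is supported on $A\cup S$ with $A\in\cS$.
\item[(L2)] There is a nonrandom symmetric matrix $H$ such that, for each $c>0$, $\|\nabla^2_{UU}f(\theta)-H_{UU}\|=o_P(R^{-1/2})$. This holds uniformly over $U=A\cup S$ with $A\in\cS$, and over $\theta$ supported on $S$ with $\|\theta-\tth\|\le c\sqrt R$.
\end{itemize}
Least squares with a regular fixed design and sub-Gaussian errors satisfies both. So does fixed design logistic regression if $R^2=o(N)$ and $N^{-1}\sum_i|x_i^\top v|^3$ is bounded over the unit vectors in (L1). This follows from the inequalities of Hoeffding and H\"older.

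\begin{lemma}\label{lem:noise}
Assume (L1) and (L2) for a structure. Let $f$ be regular on all $A\cup S$, $A\in\cS$, with probability tending to one, and let $\Theta$ contain the ball of radius $\|\tth\|$ around $\tth$. There is $\nu=\nu(\alpha,L,\sigma)\ge1$ such that, if $\tth_{\min}^2\ge\nu\log R$ and $\tth_{\min}\to\infty$, then with probability tending to one
\[
\xi_S=0,\qquad\|\tho-\tth\|_\infty\le\tth_{\min}/2,\qquad\|\xi_A\|^2\le\nu\,d(A,S)\ \text{ for all }A\in\cS.
\]
Moreover, $\|\tho_S-\tth_S+H_{SS}^{-1}Z_S\|=o_P(1)$.
\end{lemma}
\begin{proof}
Linearize the score and take a union bound using \eqref{eq:kraft}; see Appendix \ref{app:stat}.
\end{proof}

The last expansion transfers central limit theorems for the score to any estimator with the oracle property.

\begin{theorem}\label{thm:high}
Let $P\to\infty$ and $\Theta=\mathbb R^P$. Assume \eqref{eq:H}, and assume (L1) and (L2) for $\cS=\{S\cup\{p\}:p\le P\}$. For a large enough constant $C$, suppose
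\[
C\log P\le\log(\tau/\sqrt N)\le N\tb_{\min}^2/C,\qquad\sum_{p\in S}(N\tb_p^2)^{-1}\to0.
\]
Let $\min\{CR,P\}\le K\le P$, and let $f$ be regular on all sets of size at most $K+R$ with probability tending to one. Then the following have the oracle property:
\begin{enumerate}
\item Every minimizer of $F$ over $\|\theta\|_0\le K$.
\item The iterate $\theta^k$ of Theorem \ref{thm:iter}, if $\mu_0\ge\max\{\mu,\|\tth\|^2/R\}$ and $k\ge C\log(\mu_0R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:noise} with $d(A,T)=2|A\sd T|\log P$ gives $\|\xi\|_\infty^2\le2\nu\log P$ and $1/2\le\tho_p/\tth_p\le3/2$ on $S$. Hence \eqref{eq:window} holds, $b\to0$, and $\|\tho\|^2\le3\mu_0R$. Apply Theorems \ref{thm:iter} and \ref{thm:global}.
\end{proof}

\section{Optimal Use of Structure with $\lambda$ Priors}\label{sec:struct}

Theorem \ref{thm:high} matches the signal strength known for separable penalties. We now use dependence to go below it.

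\subsection{A Hyperprior and an Algorithm for Any Structure}

Fix a structure and put $\varphi(A)=d(A,\emptyset)$. Let $\Theta$ correspond to $\|\beta\|\le B$, where $2\|\tb\|\le B<\infty$. In the spirit of the spike-and-slab Lasso \citep{rockova}, we combine an exponential law for active variables with a Gamma law, concentrated near one, for inactive variables. Set
\[
\rho_1(\lambda)=\tau B\lambda-\log(\tau B)-1,\qquad\rho_0(\lambda)=N(\lambda-1)-(N-1)\log\lambda,
\]
and define, up to a normalizing constant,
\begin{equation}\label{eq:prior}
\rho(\lambda)=\min_{A\in\cS}\Big\{\kappa\varphi(A)+\sum_{p\in A}\rho_1(\lambda_p)+\sum_{p\notin A}\rho_0(\lambda_p)\Big\}.
\end{equation}
This hyperprior is proper. It is the profile of a smooth hierarchical cost, obtained by averaging the braces against a hyperparameter in the simplex over $\cS$. We require
\begin{equation}\label{eq:tau}
N\log(1+\tau B/N)>B\Gamma,\qquad\Gamma=\sup_{\|\beta\|\le B}\|\nabla\cL(\beta)\|_\infty.
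\end{equation}
If $B$ is fixed and $\Gamma=O(N)$, a large multiple of $N$ serves as $\tau$.

To find the support of the minimizer, we start at $\theta=0$ and repeat the following round.
\begin{enumerate}
\item \emph{Prune.} Choose $T\in\cS$ maximizing $\|\theta_T\|^2-m\varphi(T)$. Set $\theta\gets\theta_T$ and $U\gets T$.
\item \emph{Grow.} Repeat $J$ times: compute $g=\nabla f(\theta)$, choose $A\in\cS$ maximizing $\|g_{A\sm U}\|^2-\gamma\,d(A,T)$, set $U\gets U\cup A$, and replace $\theta$ by the projection of $\theta-g_U/L$ onto $\Theta$.
\end{enumerate}
Pruning is a proximal step for the cost $\varphi$. Growing charges a candidate for its distance from the current support, rather than for its size. The noise admitted in a round is therefore proportional to the current error, and the iteration has no statistical error floor relative to $\tho$.

\begin{theorem}\label{thm:main}
There are constants $\kappa,J,\gamma,m,C$, depending only on $(\alpha,L,\sigma)$, such that the following holds for every structure. Assume (L1) and (L2). Assume that, with probability tending to one, \eqref{eq:tau} holds and $f$ is regular on all unions of at most $J+2$ members of $\cS$. Suppose $N\tb_{\min}^2\ge C\log R$, $N\tb_{\min}^2\to\infty$, and
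\begin{equation}\label{eq:signal}
N\|\tb_{S\sm A}\|^2\ge C\big[d(A,S)+\varphi(S)-\varphi(A)\big]\qquad\text{for all }A\in\cS.
\end{equation}
Then, with probability tending to one:
\begin{enumerate}
\item Problem \ref{eq:prob} with hyperprior \eqref{eq:prior} has a unique global minimizer over $\|\beta\|\le B$. It has the signs of $\tb$, and $\|\hat\theta-\tho\|\le4/(\alpha\tth_{\min})$. Thus it has the oracle property.
\item After $n$ rounds, $\|\theta-\tho\|^2\le2^{-n}NB^2$. Once $n>\log_2(NB^2)$, every further round has $T=S$. Given $S$, the global minimizer solves a strongly convex problem in $R$ variables.
\end{enumerate}
\end{theorem}
\begin{proof}
The hyperprior reduces Problem \ref{eq:prob} to a penalized comparison of the members of $\cS$, and each round halves the squared error; see Appendix \ref{app:struct}.
\end{proof}

\subsection{Minimax Signal Strength for Every Family}

For a family $\cS$ of nonempty supports, define $h(\cS)=\max_{S\in\cS}h(\cS,S)$, where
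\[
h(\cS,S)=\max\Big\{\log(|S|+1),\ \max_{k\ge1}\frac1k\log\#\{A\in\cS:|A\sd S|\le k\}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item If $h\ge h(\cS,S)$ and $h\to\infty$, then $d(A,T)=2h|A\sd T|$ defines a structure. All signal conditions of Theorem \ref{thm:main} then hold as soon as $N\tb_{\min}^2\ge4Ch$.
\item Let $\mathcal B_a$ consist of the vectors with support in $\cS$ and nonzero entries $\pm a$. If $\mathrm{KL}(\mathbb P_\beta,\mathbb P_{\beta'})\le LN\|\beta-\beta'\|^2/2$ on $\mathcal B_a$, then every estimator satisfies
\[
\min_{\beta\in\mathcal B_a}\mathbb P_\beta(\sgn\hat\beta=\sgn\beta)\le\frac{2LNa^2+\log2}{h(\cS)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, the sum in \eqref{eq:kraft} is at most $\sum_{k\ge1}e^{-hk}$, and the bracket in \eqref{eq:signal} equals $4h|S\sm A|$.

For part 2 we use Fano's inequality, as does \citet{krish}. If $M\ge2$ laws lie within divergence $D$ of a common law, any rule identifies them with average probability at most $(D+\log2)/\log M$. Fix $S\in\cS$. The vector $a\mathbf 1_S$ and its single sign flips give $M=|S|+1$ and $D=2LNa^2$. The vectors $a\mathbf 1_A$ with $A\in\cS$ and $|A\sd S|\le k$ give $D=LNa^2k/2$. Use whichever collection attains $h(\cS)$.
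\end{proof}

The optimal signal strength is therefore of order $\sqrt{h(\cS)/N}$. For all sets of size $R\le P/2$, we have $h(\cS)\asymp\log P$. In an exchangeable design, an estimator that treats the variables symmetrically succeeds equally often at every $a\mathbf 1_A$ with $|A|=R$. The same proof then shows that it needs $Na^2\gtrsim\log P$, even when the truth is structured.

\subsection{Sparse Groups}

Partition the variables into $M$ groups of size $n_0$, and let $\mathcal G(A)$ be the set of groups meeting $A$. Take $\cS=\{A:|\mathcal G(A)|\le r,\ |A|\le rs_0\}$, with $rn_0\to\infty$, and
\[
d(A,T)=2\log(rn_0)\,|A\sd T|+(\log M)\,|\mathcal G(A)\sd\mathcal G(T)|.
\]
Write $w=(1+(rn_0)^{-2})^{n_0}$. Factoring over groups gives $\sum_Ae^{-d(A,S)}\le w^r(1+(w-1)/M)^M\to1$, so \eqref{eq:kraft} holds. The bracket in \eqref{eq:signal} is $4\log(rn_0)|S\sm A|+2(\log M)|\mathcal G(S)\sm\mathcal G(A)|$. The signal conditions thus follow from
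\[
N\tb_{\min}^2\gtrsim\log(rn_0),\qquad N\|\tb_g\|^2\gtrsim\log M\ \text{ for each active group }g.
\]
Both searches take polynomial time, by sorting within groups and dynamic programming across them.

For the linear model, \citet{liu} require the additional terms $(\log M)/s_0$ and $s_0\log(rn_0)$ in these two conditions. Their lower bounds address each condition separately. Our result shows that both terms can be dropped when the conditions are imposed together.

\subsection{Connected Subgraphs}

Let the variables be the vertices of a connected graph with maximum degree at most a constant $d_0$, such as a spatiotemporal lattice. The searches are now Steiner tree problems, but approximate solutions suffice.

\begin{theorem}\label{thm:graph}
Let $P\to\infty$, let $S$ be connected with known size $R$, and let $\cS$ consist of the connected sets of size at most $(2d_0+3)R$. Then Theorem \ref{thm:main} holds, for a suitable $d$ and with constants also depending on $d_0$, under the single signal condition
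\[
N\tb_{\min}^2\ge C\Big(\log(R+1)+\frac{\log P}{R}\Big),
\]
and with both searches replaced by routines running in time polynomial in $P,N,B,\Gamma$. Under the divergence condition of Theorem \ref{thm:minimax}, this signal strength is necessary up to a constant.
\end{theorem}
\begin{proof}
Count connected sets and use the approximation algorithm of \citet{garg}; see Appendix \ref{app:struct}.
\end{proof}

For example, when $R\asymp\log P$ the required signal falls from $\sqrt{\log P/N}$ to $\sqrt{\log\log P/N}$.

\section{Discussion}\label{sec:disc}

\subsection{Summary}
The oracle property of the nonlinear adaptive Lasso extends from one local minimum to global minimizers and computed estimators, in high dimension and with dependent hyperpriors. A suitable hyperprior attains the minimax signal strength for any family of supports.

\subsection{Future Work}
Our constants are not sharp, and tuning uses bounds on $(\alpha,L,\sigma)$. Theorem \ref{thm:iter} needs curvature at all sparse parameter values, whereas Theorem \ref{thm:main} needs it only on a ball. The structured rates use the algorithm of Section \ref{sec:struct}, which is efficient when the family can be searched efficiently. We do not know whether the coordinatewise iteration \eqref{eq:prox} alone can attain them.

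\appendix

\section{Extended Proofs for Section \ref{sec:opt}}\label{app:opt}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
Drop the indices and write $t=e^\mu$. Stationarity in $\lambda$ reads
\begin{equation}\label{eq:stat}
\lambda-s/\lambda=\ell-st|y|.
\end{equation}
Hence $\lambda\le\Lambda'+\sqrt s$ and $t\lambda|y|=1+\lambda(\ell-\lambda)/s\le1+\Lambda'^2/(4s)$.

Suppose $y=0$. We may assume $|z|\ge1$. Comparison with the point $(z,1/(t|z|))$ gives $z^2/(2\eta)\le\mu+\log|z|+O(1)$. This yields case 1 for large $\mu$.

Suppose $y\ne0$. Stationarity in $y$ gives $z=y+\eta t\lambda\sgn y$, so $|z|\ge|y|$ and $|y-z|\le C/|y|$. It also gives
\[
\frac{z^2}{2\eta}=\frac{y^2}{2\eta}+t\lambda|y|+\frac{(y-z)^2}{2\eta}.
\]
Comparison with $(0,1)$ therefore shows $y^2/(2\eta)\ge-\log\lambda-O(1)$. The Hessian at the minimizer has nonnegative determinant, that is, $\lambda^{-2}+s^{-1}\ge\eta t^2$. Thus $-\log\lambda\ge\mu-O(1)$, which yields case 2.
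\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
Below, $C'$, $c_0$ and $c_1$ denote positive constants depending only on $(\alpha,L,s,\Lambda)$, and $C$ is chosen last.

\emph{Bounded weights.} By \eqref{eq:stat}, $\lambda_p^{k+1}-s/\lambda_p^{k+1}\le\lambda_p^k-s\,\partial_p\rho(\lambda^k)$. If $\lambda_p^k\ge\Lambda$, then \eqref{eq:H} gives $\lambda_p^{k+1}\le\lambda_p^k$. Otherwise $\lambda_p^{k+1}\le\Lambda+\sqrt s$. So Lemma \ref{lem:prox} always applies with $\Lambda'=\Lambda+\sqrt s+s\Lambda$.

Fix $k$. Write $\theta=\theta^k$ and $\theta^+=\theta^{k+1}$, and let $E$ and $E^+$ be their squared distances to $\tho$. Put $g=\nabla f(\theta)$, $v=\theta^+-\theta$ and $\Psi_k=f-f(\tho)+\mu_k\|\cdot\|_0$. Nonzero entries of both iterates have square at least $1.9\,\eta\mu_k$. With \eqref{eq:window}, this gives
\begin{equation}\label{eq:fp}
|\supp\theta\sm S|\le2LE/\mu_k,\qquad\|\xi_{\supp\theta}\|\le\alpha\sqrt E/8,
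\end{equation}
and likewise for $\theta^+$.

\emph{Sparsity.} Suppose $f$ is regular on sets of size at most $R+4LE/\mu_k+1$; we verify this by induction below. An index of $\supp\theta^+$ outside $S\cup\supp\theta$ has $|g_p|\ge\sqrt{\mu_k/\eta}$, so $(g_p-\xi_p)^2\ge\mu_k/(4\eta)$. For a set $W$ of at most $2LE/\mu_k+1$ such indices, regularity gives $\|(g-\xi)_W\|^2\le L^2E$, hence $|W|\le2LE/\mu_k$. So there are at most $2LE/\mu_k$ such indices, and $f$ is regular on $S\cup\supp\theta\cup\supp\theta^+$. Taylor's theorem and \eqref{eq:fp} now give
\begin{equation}\label{eq:sand}
\tfrac38\alpha E+\mu_k\|\theta\|_0\le\Psi_k(\theta)\le3LE+\mu_kR,
\end{equation}
and likewise for $\theta^+$.

\emph{Descent.} Let $r=(\theta^+-z)_{\supp\theta^+}$ and $q_p(y)=(y-z_p)^2/(2\eta)+\mu_k\mathbf 1\{y\ne0\}$. Smoothness gives
\[
\Psi_k(\theta^+)-\Psi_k(\theta)\le\sum_p[q_p(\theta_p^+)-q_p(\theta_p)]-\frac{\|v\|^2}{4\eta}.
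\]
By Lemma \ref{lem:prox}, each summand is at most $r_p^2/(2\eta)$, plus $0.05\mu_k$ if $p$ enters or leaves the support. In that case $v_p^2\ge1.9\,\eta\mu_k$. Therefore
\begin{equation}\label{eq:desc}
\Psi_k(\theta^+)\le\Psi_k(\theta)-\frac{\|v\|^2}{8\eta}+\frac{\|r\|^2}{2\eta}.
\end{equation}
Indices $p\in S$ with $|\theta_p^+|\ge|\tho_p|/2$ contribute at most $C'b^2$ to $\|r\|^2$. Every other index of $\supp\theta^+$ has $|\theta_p^+-\tho_p|\ge|\theta_p^+|\ge\sqrt{\eta\mu_k}$. Hence $\|r\|^2\le C'(b^2+E^+/\mu_k^2)$.

\emph{Error bound.} Let $U=S\cup\supp\theta^+$ and $n^+=|S\sm\supp\theta^+|$. Regularity and the identity $\eta g=\theta^+-z-v$ give
\[
\alpha\sqrt{E^+}\le\|g_U\|+L\|v\|+\|\xi_U\|,\qquad\eta\|g_U\|\le\|v\|+\|r\|+\sqrt{2.1\,\eta\mu_kn^+}.
\]
By \eqref{eq:fp} and the bound on $r$, we get $E^+\le C'(\|v\|^2+b^2+\mu_kn^+)$ for $C$ large. Inserting this in \eqref{eq:desc} yields
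\begin{equation}\label{eq:key}
\Psi_k(\theta^+)\le\Psi_k(\theta)-c_0E^++C'(b^2+\mu_kn^+).
\end{equation}

\emph{Induction.} Let $c_1=c_0/(6L)$, and choose $c$ with $(1-c)(1+c_1)>1$. Since $b^2\le R$ and $n^+\le R$, inequalities \eqref{eq:sand} and \eqref{eq:key} give $(1+c_1)\Psi_k(\theta^+)\le\Psi_k(\theta)+C'\mu_kR$. As $\Psi_{k+1}\le\Psi_k$, the ratios $y_k=\Psi_k(\theta^k)/\mu_k$ satisfy
\[
y_{k+1}\le\frac{y_k+C'R}{(1-c)(1+c_1)},\qquad y_0\le R+\frac{3L\|\tho\|^2}{\mu_0}.
\]
So $y_k$ and $\|\theta^k-\tho\|^2/\mu_k$ stay below $C'(R+\|\tho\|^2/\mu_0)$. This supplies the regularity needed at the next step. It also proves the error bound up to the first $k$ with $\mu_k=\mu$.

From then on, use $\mu n^+\le\mu E^+/(\tho_{\min})^2\le E^+/C$. By \eqref{eq:sand}, the quantity $\Psi_k-\mu R$ lies between $\alpha/4$ and $3L$ times the squared error. By \eqref{eq:key},
\[
(1+c_1)\big[\Psi_k(\theta^+)-\mu R\big]\le\Psi_k(\theta)-\mu R+C'b^2.
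\]
Iterating proves the bound for all $k$. Finally, any sign error contributes at least $\min\{\eta\mu,(\tho_{\min})^2\}\ge1$ to the squared error.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Monotonicity gives $p_\lambda(\lambda)\prod_p\lambda_p\le\int_{(0,\lambda]}p_\lambda\le1$, so $G\ge0$. As an infimum of nondecreasing affine functions, $G$ is finite, nondecreasing, concave and upper semicontinuous.

For part 1, given $\lambda$, set $\lambda_p'=\lambda_p\min\{1,y_p/x_p\}$ on $T$ and $\lambda_p'=\lambda_p$ elsewhere. Then $\lambda_p'x_p\le\lambda_py_p$ and $\rho(\lambda')\le\rho(\lambda)$, while $-\log\lambda_p$ increases by $\log_+(x_p/y_p)$.

If $x^n\to x$ and $\delta\in(0,1)$, then eventually $G(x^n)\ge G(\delta x)\ge G(x)+P\log\delta$. This proves continuity. Part 2 is Jensen's inequality applied to $x=\int_0^1(x\vee1)_{T_u}\,du$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
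Write $x=|\hat\theta|$, $x^\circ=|\tho|$, $\Delta=\hat\theta-\tho$ and $\psi_p=\xi_p^2/\alpha+\alpha/4\ge|\xi_p|$. Note that $x_p^\circ\ge1/b\ge2$ on $S$.

\emph{Comparison with $\tho$.} For $p\in S$, let $l_p=\log_+(x_p^\circ/(x_p\vee1))$. If $|\Delta_p|\le x_p^\circ/2$, then $l_p\le2|\Delta_p|/x_p^\circ$. Otherwise $l_p\le x_p^\circ\le4b\Delta_p^2\le\alpha\Delta_p^2/8$. Lemma \ref{lem:G} therefore gives
\[
G(x)\ge\int_0^1\Phi(T_u)\,du-2b\|\Delta\|-\frac\alpha8\|\Delta\|^2.
\]
Considering $x_p<1$ and $x_p\ge1$ separately, we also have
\begin{align*}
\xi_p\Delta_p+\frac\alpha4\Delta_p^2&\ge-\psi_p\int_0^1\mathbf 1\{p\in T_u\}\,du&&(p\notin S),\\
\frac\alpha4\Delta_p^2&\ge\frac\alpha{16}(x_p^\circ)^2\int_0^1\mathbf 1\{p\notin T_u\}\,du&&(p\in S).
\end{align*}
Combine these with $f(\hat\theta)-f(\tho)\ge\xi^\top\Delta+\alpha\|\Delta\|^2/2$, and apply \eqref{eq:margin} to each $T_u$. We obtain
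\[
0\ge F(\hat\theta)-F(\tho)\ge\frac\alpha8\|\Delta\|^2-2b\|\Delta\|.
\]
Thus $\|\Delta\|\le16b/\alpha\le1/2$. The signs on $S$ are correct, with $x_p>1$ there, and $x_p\le1/2$ elsewhere.

\emph{Comparison with $\hat\theta_S$.} This point is feasible. The segment joining it to $\hat\theta$ stays within $1/2$ of $\tho$, so $f(\hat\theta)-f(\hat\theta_S)\ge-\sum_{p\notin S}(\psi_p+L)x_p$. Let $W_u=T_u\sm S$ for $0<u<1$. If $W_u\ne\emptyset$, part 1 of Lemma \ref{lem:G} and \eqref{eq:margin} give
\[
G(x_S+\mathbf 1_{W_u})-G(x_S)\ge\Phi(T_u)-\Phi(S)-2b\|\Delta\|\ge\sum_{p\in W_u}\big(\psi_p+L+\tfrac12\big).
\]
The outer inequality is trivial if $W_u=\emptyset$. Integrating and using part 2 of the lemma yields $0\ge F(\hat\theta)-F(\hat\theta_S)\ge\frac12\sum_{p\notin S}x_p$. So $\hat\theta$ vanishes off $S$.

\emph{The last assertion.} Fix every coordinate of $\lambda$ but the $p$th, and let $r(\lambda_p)$ be the increase of $\rho$ from $\lambda_p=0^+$. Under \eqref{eq:H}, $0\le r(\lambda_p)\le\Lambda\lambda_p$. For $y>0$, the infimum of $ty\lambda_p-\log\lambda_p+r(\lambda_p)$ thus lies in $[1+\log(ty),1+\log(ty+\Lambda)]$. For $y=0$, the function is nondecreasing beyond $\Lambda$, so its infimum lies in $[-\log\Lambda,1+\log\Lambda]$. These bounds are uniform in the other coordinates. Raising $x_p$ from $0$ to $y\ge1$ therefore increases $G$ by $\mu+\log y+O(1)$, and
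\[
\Phi(T)-\Phi(S)\ge(\mu-C')|T\sm S|-\sum_{p\in S\sm T}(\mu+\log x_p^\circ+C')
\]
with $C'=C'(\Lambda)$. Now \eqref{eq:window} implies \eqref{eq:margin} term by term.
\end{proof}

\section{Extended Proofs for Section \ref{sec:stat}}\label{app:stat}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $\Theta=\sqrt N\mathcal B$. For $\mathcal B$ small, the law of large numbers and the envelope condition make $f$ regular on $\{1,\dots,P\}$ with probability tending to one, for some fixed $\alpha,L$. Since $\nabla f(\tth)=O_P(1)$, strong convexity gives $\tho-\tth=O_P(1)$. Hence $\tho$ is interior, $\xi_S=0$, $\xi=O_P(1)$ and $b=O_P(N^{-1/2})$.

By monotonicity, $p_\lambda(\lambda)\prod_{p\notin T}\lambda_p$ is at most the marginal density of $\lambda_T$, which is bounded. Minimizing over each $\lambda_p$ with $p\in T$ gives $\Phi(T)\ge\sum_{p\in T}\log(tx_p^T)-O(1)$. Conversely, fix $\delta$ with $p_\lambda(\delta\mathbf 1)>0$, and take $\lambda_p=\delta/(tx_p^T)$ on $T$ and $\lambda_p=\delta$ elsewhere. This gives the matching upper bound, so
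\[
\Phi(T)=\sum_{p\in T}\log(tx_p^T)+O(1).
\]
If $T\supsetneq S$, the left side of \eqref{eq:margin} is at least $\log t-O(1)\to\infty$. If $T\not\supset S$, it diverges too, because $\|\tho_{S\sm T}\|^2$ is of order $N$ and $\Phi(S)=o(N)$. The right side is $O_P(1)$, and both sides vanish at $T=S$.

Theorem \ref{thm:global} therefore applies with $K=P$, and minimizers exist by continuity. The limit law is the classical one for the oracle estimator. Finally, $G\ge0$ and $G(|\tth|)=O(\log\tau)=o(N)$, so the separation condition excludes global minimizers outside $\mathcal B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $u=\tho-\tth$. Strong convexity and (L1) give $\|u\|\le2\|Z_S\|/\alpha=O_P(\sqrt R)$. Since $\|\tth\|\ge\sqrt R\,\tth_{\min}$, the point $\tho$ is interior and $\xi_S=0$ with probability tending to one.

By (L2), $\xi=Z+Hu+r$ with $\max_{A\in\cS}\|r_{A\cup S}\|=o_P(1)$. For large $N$, the blocks of $H$ on the sets $A\cup S$ have spectra in $[\alpha/2,2L]$. Solving $\xi_S=0$ gives the stated expansion. Each coordinate of $H_{SS}^{-1}Z_S$ is sub-Gaussian with scale $2\sigma/\alpha$. So the largest exceeds $\tth_{\min}/4$ in magnitude with probability at most $2R\exp(-\alpha^2\tth_{\min}^2/(128\sigma^2))$, which tends to zero for $\nu$ large.

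For $D=A\sm S$, we have $\xi_D=Y_D+o_P(1)$ in norm, uniformly in $A$, where $Y_D=Z_D-H_{DS}H_{SS}^{-1}Z_S$. This vector is sub-Gaussian with scale $\sigma'=\sigma(1+4L/\alpha)$. A $1/2$-net of the unit sphere with at most $5^{|D|}$ points gives
\[
\mathbb P\Big(\|Y_D\|^2>8\sigma'^2\big[|D|\log5+d(A,S)\big]\Big)\le e^{-d(A,S)}.
\]
Sum over $A\ne S$, and use \eqref{eq:kraft} and $d(A,S)\ge\max\{1,|D|\}$.
\end{proof}

\section{Extended Proofs for Section \ref{sec:struct}}\label{app:struct}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event where regularity, \eqref{eq:tau} and the conclusions of Lemma \ref{lem:noise} hold. Then \eqref{eq:signal} gives
\begin{equation}\label{eq:sig2}
\|\tho_{S\sm A}\|^2\ge\frac C4\big[d(A,S)+\varphi(S)-\varphi(A)\big],
\end{equation}
and the bracket is nonnegative by the triangle inequality.

\emph{The global minimizer.} Let $\epsilon=1/(B\sqrt N)$. For a fixed $A$ in \eqref{eq:prior}, the minimum over $\lambda$ is uniquely attained and equals
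\[
F(\theta,A)=f(\theta)+\kappa\varphi(A)+\sum_{p\in A}\log(1+\epsilon|\theta_p|)+\sum_{p\notin A}N\log\Big(1+\frac{\tau|\beta_p|}N\Big).
\]
A minimizing pair $(\theta,A)$ exists by compactness. Suppose $\beta_p\ne0$ for some $p\notin A$. Setting it to zero raises the loss by at most $\Gamma|\beta_p|$. By concavity, it lowers the penalty by at least $|\beta_p|N\log(1+\tau B/N)/B$, which is larger by \eqref{eq:tau}. So $\theta$ is supported on $A$.

Write $\Delta=\theta-\tho$. Since $\tho\in\Theta$, we have $\epsilon\sqrt R\le1/\tho_{\min}\le1$. Take $\kappa=5\nu/\alpha$ and $C\ge16\kappa/\alpha$. If $A\ne S$, then $k=d(A,S)\ge1$, and
\begin{align*}
F(\theta,A)-F(\tho,S)&\ge\frac\alpha2\|\Delta\|^2-\big(\sqrt{\nu k}+\epsilon\sqrt R\big)\|\Delta\|+\kappa[\varphi(A)-\varphi(S)]\\
&\ge\frac\alpha4\|\tho_{S\sm A}\|^2-\frac{4\nu k}\alpha+\kappa[\varphi(A)-\varphi(S)]\ \ge\ \frac{\nu k}\alpha>0.
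\end{align*}
Hence $A=S$. The first line with $k=0$ then gives $\|\Delta\|\le2\epsilon\sqrt R/\alpha\le4/(\alpha\tth_{\min})$, and the signs follow. The function $\log(1+\epsilon|y|)+\epsilon^2y^2/2$ is convex and $\epsilon\to0$. So $F(\cdot,S)$ is eventually strongly convex on the vectors supported on $S$, and the minimizer is unique.

\emph{What the searches must provide.} Let a round start at $\theta$, with $E=\|\theta-\tho\|^2$. We use only that the searches return members of $\cS$ satisfying, for a constant $\omega\ge1$,
\begin{align}
\|\theta_T-\tho\|^2+m\,d(T,S)&\le\omega E,\label{eq:P}\\
\|g_{A\sm U}\|^2-\gamma\,d(A,T)&\ge\|g_{S\sm U}\|^2-\omega\gamma\,d(S,T).\label{eq:E}
\end{align}
Exact searches satisfy both with $\omega=5$. This is immediate for \eqref{eq:E}. For \eqref{eq:P}, comparing $T$ with $S$ gives $\|\theta_{S\sm T}\|^2+m[\varphi(T)-\varphi(S)]\le\|\theta_{T\sm S}\|^2$. Since $\|\theta_{S\sm T}\|^2\ge\frac12\|\tho_{S\sm T}\|^2-\|(\theta-\tho)_{S\sm T}\|^2$, inequality \eqref{eq:sig2} with $C\ge16m$ yields
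\[
\tfrac14\|\tho_{S\sm T}\|^2+m\,d(T,S)\le E.
\]
Now use $\|\theta_T-\tho\|^2\le E+\|\tho_{S\sm T}\|^2$.

\emph{Descent while growing.} Let $\theta^j$ and $U_j$ be the state after $j$ growing steps. Put $E_j=\|\theta^j-\tho\|^2$, $\delta_j=f(\theta^j)-f(\tho)$, $k=d(T,S)$ and $q=\alpha/(2L)$. All vectors below at which $f$ is evaluated lie in $\Theta$ and are supported on $S\cup U_J$, a union of at most $J+2$ members.

Consider step $j$, with $U=U_{j-1}$, gradient $g$, chosen set $A$, and $\Delta=\theta^{j-1}-\tho$. The point $y=\theta^{j-1}-q\Delta$ lies in $\Theta$. Its part outside $U$ is $v=q\tho_{S\sm U}$, and $\|v\|\le q\|\Delta\|$. Form $y'$ by replacing $v$ with $-\|v\|\,g_{A\sm U}/\|g_{A\sm U}\|$, or with zero if $g_{A\sm U}=0$. Then $y'$ is supported on $U_j$, lies in the centered ball $\Theta$, and is within $q\|\Delta\|$ of $\theta^{j-1}$. By \eqref{eq:E},
\[
g^\top(y'-y)\le\|v\|\big(\|g_{S\sm U}\|-\|g_{A\sm U}\|\big)\le q\|\Delta\|\sqrt{\omega\gamma k}.
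\]
The point $\theta^j$ minimizes $g^\top(\cdot-\theta^{j-1})+\frac L2\|\cdot-\theta^{j-1}\|^2$ over the vectors of $\Theta$ supported on $U_j$. Strong convexity gives $g^\top\Delta\ge\delta_{j-1}+\alpha\|\Delta\|^2/2$. Comparison with $y'$ thus yields
\[
\delta_j\le(1-q)\delta_{j-1}+q\Big(\|\Delta\|\sqrt{\omega\gamma k}-\frac\alpha4\|\Delta\|^2\Big)\le(1-q)\delta_{j-1}+\frac{q\omega\gamma k}\alpha.
\]
Also $\delta_0\le\sqrt{\nu kE_0}+LE_0/2$. Therefore
\begin{equation}\label{eq:up}
\delta_j\le(1-q)^jLE_0+\frac{\nu k}{2L}+\frac{\omega\gamma k}\alpha.
\end{equation}

\emph{Noise admitted.} Let $\bar E=\max_{0\le j\le J}E_j$. Each chosen $A$ has $\|g_A\|^2\le2\nu\,d(A,S)+2L^2\bar E$. By \eqref{eq:E} and the triangle inequality, $\gamma\,d(A,S)\le\|g_A\|^2+2\omega\gamma k$. For $\gamma\ge4\nu$, it follows that $d(A,S)\le4L^2\bar E/\gamma+4\omega k$. Summing the noise bounds over $T$ and the chosen sets gives
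\begin{equation}\label{eq:adm}
\|\xi_{U_J}\|^2\le5J\omega\nu k+4JL^2\nu\bar E/\gamma.
\end{equation}

\emph{Contraction.} Strong convexity gives $\delta_j\ge\alpha E_j/4-\|\xi_{U_J}\|^2/\alpha$. By \eqref{eq:P}, $E_0\le\omega E$ and $k\le\omega E/m$. Combining these with \eqref{eq:up} and \eqref{eq:adm}, we obtain for $0\le j\le J$
\[
E_j\le D(1-q)^jE+D'\frac\gamma mE+D'\frac\nu\gamma\bar E,
\]
where $D=4\omega L/\alpha$, and $D'\ge1$ depends only on $(\alpha,L,\omega,J)$. Choose $J$ with $D(1-q)^J\le1/8$, then $\gamma=16(D+1)D'\nu$, then $m=8D'\gamma$, and finally $C$. Maximizing over $j$ gives $\bar E\le2(D+1)E$. Taking $j=J$ then gives $E_J\le3E/8$.

The initial squared error is at most $NB^2$, which proves the rate. Since $m\ge\omega$, inequality \eqref{eq:P} forces $T=S$ once $E<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
\emph{Counting.} Let $A$ be connected with $|A\sd S|\le k$. If $A$ meets $S$, reveal $A\sm S$ by exploring outward from $S$ in a fixed order. At most $d_0(R+k)$ vertices are examined and at most $k$ are accepted, so there are at most $(ed_0(R+1))^k$ outcomes. There are at most $(R+1)^k$ choices of $S\sm A$. If $A$ misses $S$, then $k\ge R$, and exploring from one vertex of $A$ gives at most $P(2ed_0)^k$ possibilities. Hence $h(\cS,S)\le h$, where $h$ is a constant multiple of $\log(R+1)+(\log P)/R$. This tends to infinity, and we take $d(A,T)=2h|A\sd T|$ as in Theorem \ref{thm:minimax}.

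Every vertex lies in a connected set of size $R$. So there are at least $P/R$ such sets, any two within Hamming distance $2R$. Their family has complexity at least $\max\{\log(R+1),\log(P/R)/(2R)\}$, and part 2 of Theorem \ref{thm:minimax} gives necessity.

\emph{An approximate search.} Given weights $w_p\ge0$ and a set $V$, write $w(A)=\sum_{p\in A}w_p$. We construct $A\in\cS$ with
\begin{equation}\label{eq:fit}
w(A)-|A\sd V|\ge w(S)-\omega_0|S\sd V|,\qquad\omega_0=2d_0+5.
\end{equation}
For nonnegative edge costs, \citet{garg} finds in polynomial time a tree on at least a prescribed number of vertices whose cost is at most twice the minimum. The same follows for trees collecting at least a quota $Q\ge1$ of integer vertex prizes $\pi_p$ \citep{jmp}. Indeed, attach $(P+1)\pi_p$ leaves of zero cost to each vertex $p$, and ask for $(P+1)Q$ vertices. For $Q=0$, use a single vertex.

For each $V'\in\{V,\emptyset\}$, give cost zero to edges inside $V'$ and cost one to all others. Set $\pi_p=\lfloor w_p\rfloor+2\cdot\mathbf 1\{p\in V'\}$, and run the algorithm for every feasible quota. Among the resulting vertex sets and $V$ itself, return a member of $\cS$ maximizing the left side of \eqref{eq:fit}.

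To verify \eqref{eq:fit}, consider the set $A$ found for the quota $\pi(S)$. A spanning tree of $S$ costs at most $d_0|S\sm V'|$. In a rooted tree, each nonroot vertex outside $V'$ has a parent edge of cost one. Hence
\[
|A\sm V'|\le2d_0|S\sm V'|+1.
\]
From $\pi(A)\ge\pi(S)$ we get $w(A)-w(S)\ge2|V'\sm A|-2|V'\sm S|-|S\sm A|$. Since $|S\sm A|\le|S\sm V'|+|V'\sm A|$, it follows that
\[
w(A)-|V'\sm A|\ge w(S)-2|S\sd V'|.
\]
There are three cases.
\begin{itemize}
\item If $V=S$, the candidate $V$ satisfies \eqref{eq:fit}.
\item If $V\ne S$ and $|V|\le2R$, take $V'=V$. The two displays give $A\in\cS$ and \eqref{eq:fit}.
\item If $|V|>2R$, take $V'=\emptyset$. Then $|A|\le(2d_0+1)R$ and $w(A)\ge w(S)-2R$. Now \eqref{eq:fit} follows from $R\le|S\sd V|$ and $|V|\le2|S\sd V|$.
\end{itemize}

\emph{Using the search.} To grow, take $V=T$ and $w_p=g_p^2\mathbf 1\{p\notin U\}/(2h\gamma)$. Then \eqref{eq:fit} is \eqref{eq:E} with $\omega=\omega_0$.

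To prune, take $w_p=\theta_p^2/(2hm)$ and $V=\{p:w_p>1\}$, and call the output $T$. For $C$ large we have $(\tho_{\min})^2\ge8hm$, so $2hm|S\sd V|\le E$. By \eqref{eq:fit},
\[
\|\theta_{S\sm T}\|^2+2hm|T\sd V|\le\|\theta_{T\sm S}\|^2+\omega_0E\le(1+\omega_0)E.
\]
Since $\|\theta_T-\tho\|^2\le2E+2\|\theta_{S\sm T}\|^2$, we obtain \eqref{eq:P} with $\omega=2\omega_0+5$.

The proof of Theorem \ref{thm:main} now applies with this $\omega$. All iterates satisfy $|\theta_p|\le B\sqrt N$ and $|g_p|\le\Gamma/\sqrt N$. So the prizes, and with them the running time, are polynomially bounded.
\end{proof}

\end{document}
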